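\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\journal{}

\begin{document}

\begin{frontmatter}
\title{Equilibria of fuzzy abstract economies with chain semicontinuous correspondences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove an equilibrium theorem for fuzzy abstract economies under chain semicontinuity, a pointwise condition weaker than upper semicontinuity, lower semicontinuity and the continuous inclusion property. It strictly extends theorems of Patriche and of He and Yannelis. For constraints on metrizable convex domains the condition is best possible: from any correspondence violating it we build a finite economy which has no jointly feasible point. We also obtain exact fixed points for correspondences which are at each point either upper or lower semicontinuous, and show that metrizability cannot be removed from Wu's fixed point theorem.
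\end{abstract}
\end{frontmatter}

\section{Introduction}

Fuzzy sets, due to Zadeh \cite{Za}, allow an action to be feasible or preferred only to a degree. Kim and Lee \cite{KL} used them to define fuzzy games. The underlying crisp model is the abstract economy of Debreu \cite{De}, developed by Shafer and Sonnenschein \cite{SS}, Yannelis and Prabhakar \cite{YP} and Yuan \cite{Yu}. For the fuzzy form of Yuan's model, Patriche \cite[Theorem 2]{Pa} obtained an equilibrium when the constraints and the feasible improvements are almost w-upper semicontinuous and the graph closures of their enlargements have nonempty convex values. A crisp version with noncompact action sets is due to Herv\'es-Beloso and Patriche \cite{HP}.

Later work has asked only for local selections. He and Yannelis \cite{HY1,HY2} proved equilibrium and fixed point theorems under the continuous inclusion property. Related conditions were studied by Reny \cite{Re}, Carmona and Podczeck \cite{CP}, Scalzo \cite{Sc} (in a fuzzy setting), Khan and Uyanik \cite{KU}, and Khan, McLean and Uyanik \cite{KMU}. Both Patriche's hypotheses and the continuous inclusion property supply upper semicontinuous selections with compact convex values. Lower semicontinuous correspondences are treated by other means, namely exact or approximate continuous selections; see Wu \cite{Wu} and Yuan \cite{Yu}. The two kinds of semicontinuity have been combined agent by agent (Gourdel \cite{Go}) and in compositions (Saveliev \cite{Sa}).

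We ask how much continuity is really needed. We introduce \emph{chain semicontinuity}, a family of inequalities between iterated lower limits of support functions, and prove the following.

First, chain semicontinuity suffices for equilibrium (Theorem \ref{main} and Corollary \ref{natural}), for any set of agents and without metrizability. This contains the theorems of Patriche and of He and Yannelis. It also applies to correspondences whose graph closures have no convex-valued selection of either semicontinuous kind, even locally.

Second, for constraints the condition is necessary (Theorem \ref{necessity}). If a correspondence on a metrizable convex set is not chain semicontinuous, then finitely many continuously reparametrized copies of it, together with one continuous function, are the constraints of an economy with no jointly feasible point. Thus we determine exactly which convex-valued correspondences on such domains can be admitted as constraints in Corollary \ref{natural}.

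Third, suppose that the feasible improvements are at each point either upper or lower semicontinuous, the kind varying arbitrarily with the point. For metrizable ranges, the irreflexivity of the graph closure assumed in \cite{Pa} can then be weakened to irreflexivity of the closed values (Theorem \ref{exact}). Example \ref{wu} shows that metrizability is indispensable here, and in Wu's theorem as well.

Section 2 collects notation and three lemmas. Section 3 develops chain semicontinuity and proves a fixed point theorem. Section 4 contains the equilibrium theorems and the converse.

\section{Preliminaries and notation}

All spaces are Hausdorff and all vector spaces are real. The letter $E$ denotes a locally convex space and $E'$ its dual. For a correspondence $T:X\to2^E$, the correspondences $\cl T$ and $\co T$ are formed value by value, whereas
\[
\overline T(x)=\{y:(x,y)\in\cl\Gr T\}.
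\]
The set $\overline T(x)$ depends only on the restriction of $T$ to a neighborhood of $x$. A \emph{selection} of $T$ is a correspondence $S$ with $\emptyset\ne S(x)\subset T(x)$ for all $x$.

\begin{definition}
The correspondence $T$ is \emph{upper semicontinuous} (u.s.c.) at $x$ if every open set containing $T(x)$ contains $T(z)$ for all $z$ near $x$. It is \emph{lower semicontinuous} (l.s.c.) at $x$ if every open set meeting $T(x)$ meets $T(z)$ for all $z$ near $x$. It is \emph{almost l.s.c.} at $x$ (see \cite{DK}) if for each neighborhood $V$ of $0$ there is a neighborhood $U$ of $x$ with $\bigcap_{z\in U}(T(z)+V)\neq\emptyset$. A \emph{Kakutani correspondence} is one which is everywhere u.s.c. and has nonempty compact convex values.
\end{definition}

If $T$ is l.s.c. at $x$ and $T(x)\neq\emptyset$, then $T$ is almost l.s.c. at $x$.

\begin{lemma}\label{standard}
Let $D\subset E$ be compact.

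(a) If $T$ is u.s.c. at $x$ and $T(x)$ is closed, then $\overline T(x)=T(x)$. A correspondence into $D$ with closed graph is u.s.c.

(b) If $G_1,\dots,G_m:X\to2^D$ have nonempty convex values, then $\overline{\co\bigcup_kG_k}(x)\subset\co\bigcup_k\overline{G_k}(x)$.

(c) Put $T^V(x)=(T(x)+V)\cap D$, where $V$ ranges over the open absolutely convex neighborhoods of $0$. Then $\bigcap_V\overline{T^V}(x)\subset\overline T(x)$.
\end{lemma}

\begin{proof}
Part (a) is standard and (c) is \cite[Lemma 2]{Pa}. For (b), write the terms of an approximating net as convex combinations $\sum_kc_ky_k$ with $y_k\in G_k(z)$, and pass to a subnet along which all $c_k$ and $y_k$ converge.
\end{proof}

For a bounded function $g:X\to\R$ let $g_*(x)=\sup_U\inf_{z\in U}g(z)$, where $U$ ranges over the neighborhoods of $x$. For bounded functions $g_j$ and subsets $S_j$ of $X$, define recursively
\begin{align*}
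\langle g_n\rangle&=g_n, & \langle g_0,\dots,g_n\rangle&=g_0+\langle g_1,\dots,g_n\rangle_*,\\
[S_n]&=S_n, & [S_0,\dots,S_n]&=S_0\cap\cl[S_1,\dots,S_n].
\end{align*}

\begin{lemma}\label{bracket}
(a) The number $\langle g_0,\dots,g_n\rangle(x)$ can be computed in any open neighborhood of $x$. It is nondecreasing in each $g_j$, and equals $\sum_jg_j(x)$ if all $g_j$ are continuous. Moreover,
\[
\langle f_0+g_0,\dots,f_n+g_n\rangle\ge\langle f_0,\dots,f_n\rangle+\langle g_0,\dots,g_n\rangle.
\]

(b) If $\lambda:X\to[0,1]$ and $\varphi:X'\to X$ are continuous, then
\begin{align*}
\langle\lambda g_0,\dots,\lambda g_n\rangle&=\lambda\langle g_0,\dots,g_n\rangle,\\
\langle g_0\circ\varphi,\dots,g_n\circ\varphi\rangle&\ge\langle g_0,\dots,g_n\rangle\circ\varphi.
\end{align*}

(c) We have $\langle g_0,\dots,g_n\rangle(x)<0$ if and only if there are real numbers $r_j$ with $\sum_jr_j<0$ and $x\in[\{g_0\le r_0\},\dots,\{g_n\le r_n\}]$.
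\end{lemma}

\begin{proof}
The operation $g\mapsto g_*$ is local and monotone, and it fixes continuous functions. It satisfies $(f+g)_*\ge f_*+g_*$, $(\lambda g)_*=\lambda g_*$ and $(g\circ\varphi)_*\ge g_*\circ\varphi$. Induction on $n$ gives (a) and (b). Induction also gives $\langle g_0,\dots,g_n\rangle\le\sum_jr_j$ on the set appearing in (c), which proves one implication.

For the other, round each $g_j$ up to a multiple of a small $\eta>0$. This shrinks the sublevel sets and raises the bracket by at most $(n+1)\eta$. So we may assume that each $g_j$ takes finitely many values. We claim that for every $z$ there are $r_j\in g_j(X)$ with
\[
\textstyle\sum_jr_j=\langle g_0,\dots,g_n\rangle(z),\qquad z\in[\{g_0\le r_0\},\dots,\{g_n\le r_n\}].
\]
This is clear for $n=0$. For $n\geq1$ the function $R=\langle g_1,\dots,g_n\rangle$ takes finitely many values, so $z\in\cl\{R=R_*(z)\}$. By induction, $\{R=R_*(z)\}$ is covered by finitely many sets $[\{g_1\le r_1\},\dots,\{g_n\le r_n\}]$ with $r_j\in g_j(X)$ and $r_1+\dots+r_n=R_*(z)$. The closure of one of them contains $z$. Take $r_0=g_0(z)$.
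\end{proof}

The next lemma passes from arbitrary sets to open sets. Its proof adapts the usual halving of radii by which metric spaces are shown to be hereditarily normal.

\begin{lemma}\label{cover}
Let $S_1,\dots,S_m$ be arbitrary subsets of a metric space $(M,\rho)$, and let $\eta>0$. There are open sets $O_k\supset S_k$ with the following property. If $J\neq\emptyset$ and $z\in\bigcap_{k\in J}O_k$, then $J$ has an enumeration $k_1,\dots,k_n$ such that $[S_{k_1},\dots,S_{k_n}]$ contains a point $x$ with $\rho(x,z)<\eta$.
\end{lemma}

\begin{proof}
There are finitely many sets $[S_{k_1},\dots,S_{k_n}]$ with distinct indices. For $x\in M$ choose $\delta(x)\in(0,\eta]$ such that the open ball $B(x,2\delta(x))$ meets only those of them whose closure contains $x$. Put $O_k=\bigcup_{x\in S_k}B(x,\delta(x))$.

Given $J$ and $z$, enumerate $J$ and choose $x_j\in S_{k_j}$ so that $\rho(x_j,z)<\delta(x_j)$ and $\delta(x_1)\ge\dots\ge\delta(x_n)$. Then $\rho(x_j,x_{j+1})<2\delta(x_j)$. Hence, if $x_{j+1}\in[S_{k_{j+1}},\dots,S_{k_n}]$, then $x_j$ lies in the closure of this set, and so $x_j\in[S_{k_j},\dots,S_{k_n}]$. Downward induction shows that $x=x_1$ is as required.
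\end{proof}

\section{Chain semicontinuous correspondences}

In this section all correspondences have nonempty values and bounded range. For $T:X\to2^E$ and $\ell\in E'$ put $h_T^\ell(x)=\sup_{y\in T(x)}\ell(y)$. We omit the subscript when $T$ is understood.

\begin{definition}
The correspondence $T$ is \emph{chain semicontinuous} (c.s.c.) at $x$ if, for all $n\ge0$ and all $\ell_0,\dots,\ell_n\in E'$ with $\ell_0+\dots+\ell_n=0$,
\begin{equation}\label{csc}
\langle h_T^{\ell_0},\dots,h_T^{\ell_n}\rangle(x)\ge0.
\end{equation}
We call $n$ the \emph{order} of the inequality. We say that $T$ is c.s.c. if it is so at every point.
\end{definition}

Lemma \ref{bracket}(c) gives the geometric meaning. A failure of \eqref{csc} produces sets $C_j=\{\ell_j\le r_j\}$ with no common point such that $T(x)\subset C_0$, the point $x$ is a limit of points where $T\subset C_1$, each of these is a limit of points where $T\subset C_2$, and so on. For a function with relatively compact range, chain semicontinuity is ordinary continuity. The property is the same for $T$, $\co T$ and $\cl\co T$.

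\begin{proposition}\label{stable}
(a) If $T$ is c.s.c. and $\varphi$ is continuous, then $T\circ\varphi$ is c.s.c. In particular, restrictions of $T$ are c.s.c.

(b) If $T_i:X\to2^{E_i}$, $i\in I$, are c.s.c., then so is $x\mapsto\prod_{i\in I}T_i(x)$.

(c) Let $\lambda_1,\dots,\lambda_m$ be a continuous partition of unity on $X$, and let $T_k$ be c.s.c. on an open set containing $\supp\lambda_k$. Then $\sum_k\lambda_kT_k$ is c.s.c., where terms with zero coefficient are omitted.
\end{proposition}

\begin{proof}
Part (a) follows from Lemma \ref{bracket}(b). In (b), functionals $\ell_0,\dots,\ell_n$ on $\prod_iE_i$ depend on a finite set $J$ of coordinates. If their sum is zero, so is the sum of their $i$-th components $\ell_j^i$ for each $i$. The support function of the product at $\ell_j$ is $\sum_{i\in J}h_{T_i}^{\ell_j^i}$, so Lemma \ref{bracket}(a) applies. In (c), near a point $x$ the support function is $\sum\lambda_kh^\ell_{T_k}$, summed over the $k$ with $x\in\supp\lambda_k$. Apply Lemma \ref{bracket}(a) and (b).
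\end{proof}

\begin{proposition}\label{mixed}
Suppose that at each $x\in X$ at least one of the following holds:

(U) $T$ is u.s.c. at $x$;

(L) $T$ is almost l.s.c. at $x$;

(S) $\cl\co T$ has a Kakutani selection on an open neighborhood of $x$.

\noindent Then $T$ is c.s.c.
\end{proposition}

\begin{proof}
We first claim that a correspondence which is at each point either u.s.c. or c.s.c. is c.s.c. We use induction on the order, order $0$ being trivial. Let $n\ge1$, let $\sum_{j=0}^n\ell_j=0$, and let $x$ be a point of upper semicontinuity. Given $\varepsilon>0$, we have $h^{\ell_0}(z)\le h^{\ell_0}(x)+\varepsilon$ for $z$ near $x$. Since $h^{\ell_0+\ell_1}\le h^{\ell_0}+h^{\ell_1}$, the inequality of order $n-1$ at such a point $z$ gives
\[
0\le\langle h^{\ell_0+\ell_1},h^{\ell_2},\dots,h^{\ell_n}\rangle(z)\le h^{\ell_0}(x)+\varepsilon+\langle h^{\ell_1},\dots,h^{\ell_n}\rangle(z).
\]
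Taking the infimum over these $z$ and letting $\varepsilon\to0$ proves \eqref{csc}, and the claim follows.

In particular, Kakutani correspondences are c.s.c. By locality and monotonicity, $T$ is therefore c.s.c. wherever (S) holds.

Suppose that (L) holds at $x$ and $\sum_j\ell_j=0$. Using $V=\{v:|\ell_j(v)|\le\varepsilon\text{ for all }j\}$, we find $y$ such that $h^{\ell_j}\ge\ell_j(y)-\varepsilon$ near $x$ for all $j$. The left side of \eqref{csc} is then at least $-(n+1)\varepsilon$. So $T$ is c.s.c. at $x$. The claim, applied to $T$, completes the proof.
\end{proof}

\begin{example}\label{strict}
Let $e_k=(1,0)$ for even $k$ and $e_k=(0,1)$ for odd $k$. For $k\ge1$ let $t_k=1/k$ and $m_k=(t_k+t_{k+1})/2$, and consider the segments
\[
L_k=\co\{0,e_k\},\qquad R_k=\co\{-e_{k+1}/k,\ e_k\}.
\]
Define $T:[0,1]\to2^{[-1,1]^2}$ by $T(0)=\{0\}$ and
\[
T(t)=\begin{cases}
L_k,& t_{k+1}<t<m_k,\\
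R_k,& m_k\le t<t_k,\\
\co\{-e_{k+1}/k,\ 0\},& t=t_k.
\end{cases}
\]
Condition (L) holds at $0$, because $\dist(0,T(t))\to0$ as $t\to0$. Near $m_k$ there is the constant selection $\{e_k\}$. Near $t_k$ there is the Kakutani selection equal to $\{-e_{k+1}/k\}$ on the left, to $T(t_k)$ at $t_k$, and to $\{0\}$ on the right. Elsewhere $T$ is locally constant. Thus $T$ is c.s.c.

However, \emph{on no neighborhood of $0$ does $\overline T$ have an almost l.s.c. selection or a Kakutani selection}. The first is excluded because the values $R_k$ and $L_{k-1}$ on the two sides of $t_k$ are disjoint compact sets. Suppose that $S$ is a Kakutani selection. For large $k$, the set $S(m_k)$ is a convex subset of $L_k\cup R_k$, and it meets both segments by upper semicontinuity. The segments are not collinear and share only the endpoint $e_k$, so $e_k\in S(m_k)$. Hence $S(0)$ contains $(1,0)$ and $(0,1)$, and therefore their midpoint. But this midpoint is not in $\overline T(0)=L_1\cup L_2$.
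\end{example}

The following theorem extends Himmelberg's \cite{Hi}, which is the case of a Kakutani correspondence. Patching separating functionals by a partition of unity is a method of Browder and Fan (see \cite{Fa}). Lemma \ref{cover} lets us use it although the sets on which a functional separates need not be open.

\begin{theorem}\label{fixed}
Let $X\subset E$ be convex, let $D\subset X$ be nonempty and compact, and let $T:X\to2^D$ be c.s.c. with nonempty convex values. Then $x^*\in\overline T(x^*)$ for some $x^*\in D$.
\end{theorem}

\begin{proof}
Let $\pi:E\to\R^d$ be continuous and linear, and let $\varepsilon>0$. We first show that $\dist(\pi x,\pi T(x))<3\varepsilon$ for some $x\in\co D$, in the Euclidean norm. Suppose not.

Choose a polytope $M$ with vertices in $D$ such that each point of $\pi D$ is within $\varepsilon$ of $\pi M$. For every $x\in M$ there is, by separation, a unit vector $u$ with $u\cdot(\pi y-\pi x)\le-3\varepsilon$ for all $y\in T(x)$. Since $\pi D-\pi M$ is bounded, a sufficiently fine finite net $u_1,\dots,u_m$ of the unit sphere yields a cover of $M$ by the sets
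\[
S_k=\{x\in M:u_k\cdot(\pi y-\pi x)\le-2\varepsilon\text{ for all }y\in T(x)\}.
\]
Give $M$ a compatible metric with $\rho(x,z)\ge|\pi x-\pi z|$, and apply Lemma \ref{cover} with $\eta=\varepsilon/2$. Let $(\lambda_k)$ be a partition of unity subordinate to $(O_k)$, and put $u(z)=\sum_k\lambda_k(z)u_k$.

By Kakutani's theorem, the correspondence $z\mapsto\arg\min_{w\in M}u(z)\cdot\pi w$ has a fixed point $z$. Write $u=u(z)$. As $|u|\le1$,
\begin{equation}\label{almostmin}
u\cdot\pi y\ge u\cdot\pi z-\varepsilon\qquad(y\in D).
\end{equation}
Lemma \ref{cover} gives an enumeration $k_1,\dots,k_n$ of $\{k:\lambda_k(z)>0\}$ and a point $x\in[S_{k_1},\dots,S_{k_n}]$ with $|\pi x-\pi z|<\varepsilon/2$. The functionals
\[
\ell_0(y)=-u\cdot\pi y,\qquad\ell_j(y)=\lambda_{k_j}(z)\,u_{k_j}\cdot\pi y\quad(1\le j\le n)
\]
have sum zero. Put $g_j=h^{\ell_j}-\ell_j$ on $M$, and compute brackets in $M$. Since $T|_M$ is c.s.c., Lemma \ref{bracket}(a) gives $\langle g_0,\dots,g_n\rangle\ge0$.

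On the other hand, $g_0(x)\le3\varepsilon/2$ by \eqref{almostmin}, and $g_j\le-2\varepsilon\lambda_{k_j}(z)$ on $S_{k_j}$ for $j\geq1$. These bounds add up to $-\varepsilon/2$. By Lemma \ref{bracket}(c), $\langle g_0,\dots,g_n\rangle(x)<0$, a contradiction.

As $\pi$ and $\varepsilon$ were arbitrary, there is a net $(x_\alpha,y_\alpha)$ in $\Gr T$ with $x_\alpha\in\co D$ and $x_\alpha-y_\alpha\to0$ weakly. The closed convex hull $K$ of $D$ in the completion of $E$ is compact. Along a subnet, $x_\alpha\to x\in K$ and $y_\alpha\to x^*\in D$. Continuous functionals separate the points of the completion, so $x=x^*$. Thus $x^*\in\overline T(x^*)$.
\end{proof}

\begin{example}\label{order}
No bound can be placed on the order in Theorem \ref{fixed}. Let $n\ge1$ and $\Delta_n=\{t\in[0,1]^{n+1}:t_0+\dots+t_n=1\}$. For $t\in\Delta_n$ put
\begin{equation}\label{label}
j(t)=\min\{j:t_j\ge1/(n+1)\},
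\end{equation}
and let $T(t)=\{y\in\Delta_n:y_{j(t)}=0\}$. Any $n$ values of $T$ have a common point, so \eqref{csc} holds for all orders below $n$. Yet $\|t-y\|_\infty\ge1/(n+1)$ on $\Gr T$, so $\overline T$ has no fixed point.
\end{example}

\section{Fuzzy equilibria of fuzzy abstract economies}

\subsection{The model}

We use the model of \cite{Pa}. Let $I$ be any nonempty set of agents. Agent $i$ chooses from a nonempty convex subset $X_i$ of a locally convex space $E_i$, and $X=\prod_iX_i$. Write $\mathcal F(X_i)$ for the set of functions $X_i\to[0,1]$.

\begin{definition}
A \emph{fuzzy abstract economy} $\Gamma=(X_i,A_i,B_i,P_i,a_i,b_i,p_i)_{i\in I}$ consists of fuzzy constraints $A_i,B_i:X\to\mathcal F(X_i)$, fuzzy preferences $P_i:X\to\mathcal F(X_i)$ and levels $a_i,b_i,p_i:X\to(0,1]$.
\end{definition}

Put $A_i'(x)=\{y\in X_i:A_i(x)(y)\ge a_i(x)\}$, and define $B_i'$ and $P_i'$ likewise from $b_i$ and $p_i$. Every crisp correspondence arises in this way from indicator functions. We write
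\[
H_i=A_i'\cap P_i',\qquad W_i=\{x\in X:H_i(x)\ne\emptyset\},\qquad B'(x)=\prod_iB_i'(x).
\]

\begin{definition}
A point $x\in X$ is a \emph{fuzzy equilibrium} if $x_i\in\overline{B_i'}(x)$ and $H_i(x)=\emptyset$ for all $i$. A point $x$ is \emph{jointly feasible} if $x\in\overline{B'}(x)$.
\end{definition}

Joint feasibility means that one net of approximately feasible profiles serves all agents at once. It implies $x_i\in\overline{B_i'}(x)$ for all $i$. It follows from the classical requirement that $x_i\in\cl B_i'(x)$ for all $i$.

\subsection{Existence of equilibria}

In the main theorem, $F_i$ stands for a part of the constraint of agent $i$, and the members of $\mathcal G_i$ are the local deviations available to that agent. Letting the deviating agent depend on the point is an idea from the theory of discontinuous games \cite{Re,CP,Sc}.

\begin{theorem}\label{main}
Let $\Gamma$ be a fuzzy abstract economy. Suppose that for each $i\in I$:

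1) $D_i$ is a nonempty compact subset of $X_i$;

2) $F_i:X\to2^{D_i}$ is a convex-valued c.s.c. selection of $\overline{B_i'}$;

3) $\mathcal G_i$ is a possibly empty family of correspondences, each $G\in\mathcal G_i$ being a convex-valued c.s.c. selection of $F_i$ on an open set $U_G\subset X$;

4) if $G_1,\dots,G_m\in\mathcal G_i$ and $x\in\bigcap_kU_{G_k}$, then $x_i\notin\overline{\co(G_1\cup\dots\cup G_m)}(x)$.

\noindent Put $F=\prod_iF_i$, and suppose also that

5) every $x\in\bigcup_iW_i$ with $x\in\overline F(x)$ lies in $U_G$ for some $j\in I$ and some $G\in\mathcal G_j$.

\noindent Then $\Gamma$ has a fuzzy equilibrium $x^*\in D=\prod_iD_i$ with $x^*\in\overline F(x^*)$.
\end{theorem}

\begin{proof}
The set $Z=\{x\in X:x\in\overline F(x)\}$ is a closed subset of $D$, hence compact. Its points satisfy $x_i\in\overline{F_i}(x)\subset\overline{B_i'}(x)$ for all $i$. Suppose that none of them is an equilibrium. Then $Z\subset\bigcup_iW_i$, so the sets $U_G$ cover $Z$.

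The space $X$ is completely regular. We can therefore choose agents $i_1,\dots,i_m$, correspondences $G_k\in\mathcal G_{i_k}$ and continuous functions $\mu_k:X\to[0,2]$ such that $\supp\mu_k\subset U_{G_k}$ and $\max_k\mu_k>1$ on $Z$. For $i\in I$ let $J_i=\{k:i_k=i\}$ and $\sigma_i=\sum_{k\in J_i}\mu_k$. For $k\in J_i$ let $\lambda_k=\mu_k/\max\{1,\sigma_i\}$. Define
\[
T_i=\Bigl(1-\sum_{k\in J_i}\lambda_k\Bigr)F_i+\sum_{k\in J_i}\lambda_kG_k,\qquad T=\prod_iT_i.
\]
Since $F_i$ has convex values, $T_i$ is a convex-valued selection of $F_i$. By Proposition \ref{stable}, $T$ is c.s.c. Theorem \ref{fixed} gives a point $x\in\overline T(x)\subset\overline F(x)$.

Thus $x\in Z$, and $\sigma_i(x)>1$ for some $i$. Near $x$ the coefficient of $F_i$ in $T_i$ vanishes. Hence, for $z$ near $x$,
\[
T_i(z)\subset\co\bigcup\{G_k(z):k\in J_i,\ x\in\supp\mu_k\}.
\]
Now $x_i\in\overline{T_i}(x)$ contradicts 4).
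\end{proof}

When the hypotheses are placed on the data themselves, the theorem takes the following form.

\begin{corollary}\label{natural}
Suppose that for each $i\in I$:

1) $B_i'$ has nonempty convex values in a compact set $D_i\subset X_i$, and $H_i\subset B_i'$;

2) $B_i'$ is c.s.c.;

3) $W_i$ is open;

4) $H_i$ is c.s.c. on $W_i$;

5) $x_i\notin\overline{\co H_i}(x)$ for each $x\in W_i$.

\noindent Then $\Gamma$ has a jointly feasible fuzzy equilibrium.
\end{corollary}

\begin{proof}
Take $F_i=B_i'$ and $\mathcal G_i=\{\co H_i|_{W_i}\}$.
\end{proof}

The next corollary contains \cite[Theorem 2]{Pa} and \cite[Theorem 4.1]{HP}, whose hypotheses include those listed here. Enlargements are taken with respect to $D_i$, as in Lemma \ref{standard}(c).

\begin{corollary}\label{source}
Suppose that for each $i$ the set $D_i\subset X_i$ is compact, $H_i\subset B_i'$, $W_i$ is open, and $x_i\notin\overline{H_i}(x)$ on $W_i$. Suppose also that, for each open absolutely convex neighborhood $V$ of $0$ in $E_i$, the values of $\overline{(B_i')^V}$ on $X$ and of $\overline{H_i^V}$ on $W_i$ are nonempty and convex. Then $\Gamma$ has a fuzzy equilibrium in $\prod_iD_i$.
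\end{corollary}

\begin{proof}
Put $F_i=\bigcap_V\overline{(B_i')^V}$ on $X$ and $G_i=\bigcap_V\overline{H_i^V}$ on $W_i$. Their graphs are closed, and their values are directed intersections of nonempty compact convex subsets of $D_i$. So they are Kakutani correspondences. We have $G_i\subset F_i$, and Lemma \ref{standard}(c) gives $F_i\subset\overline{B_i'}$ and $\overline{G_i}=G_i\subset\overline{H_i}$ on $W_i$. Apply Theorem \ref{main} with $\mathcal G_i=\{G_i\}$.
\end{proof}

\begin{remark}\label{hy}
In the equilibrium theorem of He and Yannelis \cite{HY1}, each $X_i$ is compact, $A_i'=B_i'$ has convex values, $\cl B_i'$ is a Kakutani correspondence, and $x_i\notin\co H_i(x)$. Their continuous inclusion property gives a Kakutani selection of $\co H_i$ near each point of $W_i$. To recover the theorem, take $D_i=X_i$ and $F_i=\cl B_i'$, and let $\mathcal G_i$ consist of all these selections. Condition 4) of Theorem \ref{main} follows from Lemma \ref{standard}(a) and (b).
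\end{remark}

\begin{example}
Both extensions are strict. Let $T$ be as in Example \ref{strict}, and take $X_1=[0,1]$ and $X_2=X_3=[-2,2]^2$. Let $A_i'=B_i'=X_i$ for $i=1,2$, and $A_3'(x)=B_3'(x)=T(x_1)$. Let $P_2'(x)=T(x_1)$ when $x_2\notin[-1,1]^2$, and let all other preference sets be empty. Corollary \ref{natural} applies. By Example \ref{strict}, neither $\overline{B_3'}$ nor $\overline{H_2}$ has a Kakutani selection, or an almost l.s.c. selection, near a point of $W_2$ with $x_1=0$. So the hypotheses of Corollary \ref{source} and of Remark \ref{hy} fail, both for the constraints and for the preferences.
\end{example}

We next remove the graph closure from the irreflexivity assumption. We use Michael's theorem \cite{Mi}: an l.s.c. correspondence from a paracompact space to a Banach space, with nonempty closed convex values, has a continuous single-valued selection.

\begin{theorem}\label{exact}
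Suppose that for each $i\in I$ conditions 1)--3) of Corollary \ref{natural} hold with $D_i$ metrizable, and that:

4) at each point of $W_i$, the correspondence $\cl\co H_i$ is u.s.c. or l.s.c.;

5) $x_i\notin\cl\co H_i(x)$ for each $x\in W_i$.

\noindent Then $\Gamma$ has a jointly feasible fuzzy equilibrium.
\end{theorem}

\begin{proof}
Take $F_i=\cl B_i'$, so that $\overline F=\overline{B'}$. Suppose that the compact set $Z$ of jointly feasible points contains no equilibrium. Then $Z$ is covered by compact sets $K_i\subset W_i$, with $i$ in a finite set $J$.

Fix $i\in J$ and put $G=\cl\co H_i$ on $W_i$. We construct a convex-valued c.s.c. selection $G'$ of $G$ such that
\begin{equation}\label{irreflexive}
x_i\notin\overline{G'}(x)\qquad(x\in K_i).
\end{equation}
Let $C=\{x\in K_i:x_i\in\overline G(x)\}$, a compact set. If $C$ is empty, take $G'=G$, which is c.s.c. by Proposition \ref{mixed}. Assume that $C\neq\emptyset$. By 5) and Lemma \ref{standard}(a), $G$ is not u.s.c. at any point of $C$. So it is l.s.c. at all of them.

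Since $D_i$ is compact and metrizable, its points are separated by a sequence of functionals $\ell_k\in E_i'$ with $|\ell_k|\le2^{-k}$ on $D_i$. This sequence embeds $D_i$ in a Hilbert space and sends compact convex sets to compact convex sets. Michael's theorem therefore gives a continuous $f:C\to D_i$ with $f(x)\in G(x)$. As $f(x)\ne x_i$ on the compact set $C$, there is a continuous linear map $\pi:E_i\to\R^d$ with $|\pi f(x)-\pi x_i|>1$ on $C$.

The space $W_i$ is completely regular and $C$ is compact, so $\pi f$ extends to a bounded continuous map $e:W_i\to\R^d$. By lower semicontinuity at the points of $C$, we have $\dist(e(x),\pi G(x))<1$ on an open set $O\supset C$. Choose a continuous $r:W_i\to[1,\infty)$ which equals $1$ on $C$ and exceeds $\sup|e|+\sup_{D_i}|\pi|$ outside $O$. Put
\[
G'(x)=\{y\in G(x):|\pi y-e(x)|\le r(x)\}.
\]
Each $G'(x)$ is compact and convex, and contains a point satisfying the inequality strictly. By convexity such points are dense in $G'(x)$, so $G'$ is l.s.c. wherever $G$ is. If $G$ is u.s.c. at $x$, then $\overline G(x)=G(x)$, hence $\overline{G'}(x)=G'(x)$. Compactness of $D_i$ then makes $G'$ u.s.c. at $x$. By Proposition \ref{mixed}, $G'$ is c.s.c.

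For $x\in C$, every $y\in\overline{G'}(x)$ satisfies $|\pi y-\pi f(x)|\le1$, so $y\ne x_i$. For $x\in K_i\setminus C$ we already have $x_i\notin\overline G(x)$. This proves \eqref{irreflexive}.

For $i\in J$ let $\mathcal G_i$ consist of the restriction of $G'$ to the open set $\{x\in W_i:x_i\notin\overline{G'}(x)\}$, which contains $K_i$. For other $i$ let $\mathcal G_i=\emptyset$. Theorem \ref{main} gives an equilibrium in $Z$, a contradiction.
\end{proof}

\begin{corollary}\label{exactfixed}
Let $X\subset E$ be convex and let $D\subset X$ be nonempty, compact and metrizable. If $T:X\to2^D$ has nonempty closed convex values and is at each point u.s.c. or l.s.c., then $x\in T(x)$ for some $x$.
\end{corollary}

\begin{proof}
Otherwise, by Proposition \ref{mixed}, the one-agent economy with $A'=B'=P'=T$ satisfies the hypotheses of Theorem \ref{exact}. It has no equilibrium, since $W=X$.
\end{proof}

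For $T$ everywhere l.s.c., this is the one-factor case of Wu's theorem \cite{Wu}. Already that case is false without metrizability.

\begin{example}\label{wu}
Let $\Lambda$ be uncountable, let $Q=\{u\in[0,1]^\Lambda:\sum_\alpha u_\alpha\le1\}$, and let $X=Q\times[0,1]^\Lambda$. This is a compact convex set in the product topology. For $s\in[0,1]$ define a closed convex subset of $[0,1]^2$ by
\[
R(s)=\begin{cases}
\{(v,w):v\ge(\frac12-s)(1-w)\},&s<\frac12,\\
[0,1]\times\{0\},&s\ge\frac12.
\end{cases}
\]
For each $v$, the set $R(s)$ contains $(v,1)$ or $(v,0)$. Also $(0,s)\notin R(s)$. Put
\[
T(u,y)=\{(v,w)\in X:(v_\alpha,w_\alpha)\in R(y_\alpha)\text{ for all }\alpha\}.
\]
The values of $T$ are nonempty, closed and convex. Every $u\in Q$ has a zero coordinate, so $T$ has no fixed point.

To see that $T$ is l.s.c., let $(v,w)\in T(u,y)$, let $J\subset\Lambda$ be finite and nonempty, and let $0<\theta<1$. Put $v'=(1-\theta)v+\theta\mathbf 1_J/|J|\in Q$. For $\alpha\in J$ there are two cases. If $y_\alpha<\frac12$, put $w_\alpha'=(1-\theta)w_\alpha+\theta$; then $v'_\alpha>(\frac12-y_\alpha)(1-w'_\alpha)$. If $y_\alpha\ge\frac12$, put $w'_\alpha=w_\alpha=0$; then $(v'_\alpha,0)\in R(s)$ for all $s\ge\frac12-v'_\alpha$. In both cases $(v'_\alpha,w'_\alpha)\in R(s)$ for all $s$ near $y_\alpha$.

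Hence, for all $(\tilde u,\tilde y)$ near $(u,y)$, the remaining coordinates of $w'$ can be chosen in $\{0,1\}$ so that $(v',w')\in T(\tilde u,\tilde y)$. On the coordinates in $J$, this point differs from $(v,w)$ by at most $\theta$. Thus $T$ is l.s.c.

Consequently, metrizability cannot be omitted from Theorem \ref{exact} or Corollary \ref{exactfixed}, and $\overline T$ cannot be replaced by $\cl T$ in Theorem \ref{fixed}.
\end{example}

\subsection{Necessity of chain semicontinuity}

A discontinuous constraint may admit a feasible point by accident in a particular economy. We now show that it does so in every environment only if it is c.s.c.

\begin{theorem}\label{necessity}
Let $M$ be a nonempty metrizable convex set and $Y$ a compact convex set, both in locally convex spaces. Let $T:M\to2^Y$ have nonempty convex values. Say that agent $i$ is \emph{of type $T$} if $X_i=Y$ and $B_i'=T\circ\varphi_i$ for a continuous map $\varphi_i:X\to M$. The following are equivalent:

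(a) $T$ is c.s.c.;

(b) Corollary \ref{natural} remains true when agents of type $T$ are exempted from its condition 2);

(c) there is a jointly feasible point in every economy consisting of finitely many agents of type $T$ and one further agent, whose action set is a finite-dimensional simplex and whose constraint is a continuous function.
\end{theorem}

\begin{proof}
Proposition \ref{stable}(a) shows that (a) implies (b). Taking all preferences empty shows that (b) implies (c). Suppose that (a) fails. We construct an economy violating (c).

By Lemma \ref{bracket}(c) there are $n\ge1$, functionals $\ell_0,\dots,\ell_n$ with sum zero, and numbers $r_j$ with negative sum, such that the sets $S_j=\{h_T^{\ell_j}\le r_j\}$ satisfy $[S_0,\dots,S_n]\ne\emptyset$. Put
\[
K_j=[S_j,\dots,S_n],\qquad\gamma=-\frac{r_0+\dots+r_n}{n+1}>0,\qquad q_j=\ell_j-r_j-\gamma.
\]
Then $K_0\ne\emptyset$, $K_j\subset\cl K_{j+1}$ for $j<n$, and
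\begin{equation}\label{q}
\sum_{j=0}^nq_j=0,\qquad q_j\le-\gamma\text{ on }T(x)\text{ for }x\in K_j.
\end{equation}
Let $c\ge0$ bound all $q_j$ from above on $Y$. Fix an integer $N\ge2n(c+\gamma)/\gamma$.

\emph{Step 1: a tree of points.} Let $\rho$ be a compatible metric on $M$, let $\N=\{1,2,\dots\}$, and let $\N_\infty=\N\cup\{\infty\}$ be its one-point compactification. Choose $x_\emptyset\in K_0$. Given $x_w\in K_j$ for a word $w\in\N^j$ with $j<n$, choose for each $k\in\N$ a point
\[
x_{wk}\in K_{j+1}\quad\text{with}\quad\rho(x_{wk},x_w)\le2^{-\Sigma(w)-k},
\]
where $\Sigma(w)$ is the sum of the entries of $w$. For $\kappa=(\kappa_0,\dots,\kappa_{n-1})\in\N_\infty^n$ put $\xi(\kappa)=x_w$, where $w$ is the longest initial segment of $\kappa$ not containing $\infty$.

The map $\xi$ is continuous. Indeed, if $w$ has length $n$, then $\kappa$ is isolated. If $w$ has length $j<n$, then the points $\kappa'$ which begin with $w$ and satisfy $\kappa'_j\ge m$ form a neighborhood of $\kappa$. On this neighborhood $\rho(\xi(\kappa'),x_w)\le n2^{-m}$.

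\emph{Step 2: staggered interpolation.} We interpolate $\xi$ in $N$ ways, placing the transitions at different parameters. This device is modelled on the shifted covers of Kolmogorov and Ostrand (see \cite{Os}).

For $1\le\nu\le N$ and $s\in[0,1]$ define a probability measure $\beta_\nu(s)$ on $\N_\infty$ as follows. Let $\beta_\nu(0)=\delta_\infty$. If $1/s=k+\theta$ with $k\in\N$ and $0\le\theta<1$, let
\[
\beta_\nu(s)=(1-\tau)\delta_k+\tau\delta_{k+1},\qquad\tau=\min\{1,\max\{0,N\theta-\nu+1\}\}.
\]
For each $k\in\N$ the weight $\beta_\nu(s)\{k\}$ is continuous in $s\in[0,1]$. Also $0<\tau<1$ only if $\nu-1<N\theta<\nu$. So, for fixed $s$, the measure $\beta_\nu(s)$ is a point mass for all but at most one $\nu$. Define $\psi_\nu:[0,1]^n\to M$ by the finite convex combination
\[
\psi_\nu(s_0,\dots,s_{n-1})=\sum_{\kappa\in\N_\infty^n}\ \prod_{j=0}^{n-1}\beta_\nu(s_j)\{\kappa_j\}\ \xi(\kappa).
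\]

To check continuity, replace $\xi$ by $\xi_m(\kappa)=\xi(\min\{\kappa_0,m\},\dots,\min\{\kappa_{n-1},m\})$. The resulting map is a combination of $m^n$ fixed vectors with continuous coefficients, so it is continuous. Since $\N_\infty^n$ is compact and $\xi$ is continuous, $\xi_m\to\xi$ uniformly in the ambient space. By local convexity the corresponding maps converge uniformly to $\psi_\nu$. Hence $\psi_\nu$ is continuous.

For $t\in\Delta_n$ put
\[
s_j(t)=\max\{0,\tfrac1{n+1}-t_j\},\qquad\varphi_\nu(t)=\psi_\nu(s_0(t),\dots,s_{n-1}(t)).
\]
Let $j=j(t)$ be as in \eqref{label}. Then $s_0(t),\dots,s_{j-1}(t)$ are positive, and $s_j(t)=0$ if $j<n$. For all but at most $n$ indices $\nu$, all $n$ measures $\beta_\nu(s_k(t))$ are point masses. For those $\nu$ we have $\varphi_\nu(t)=x_w$ with $w$ of length $j$. Thus
\begin{equation}\label{most}
\varphi_\nu(t)\in K_{j(t)}\quad\text{for all but at most $n$ indices }\nu.
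\end{equation}

\emph{Step 3: the economy.} For $y\in Y^N$ let $\bar y=\frac1N\sum_\nu y_\nu$, and define $g:Y^N\to\Delta_n$ by
\[
g_j(y)=\frac{\max\{0,q_j(\bar y)+\gamma/2\}}{\sum_{k=0}^n\max\{0,q_k(\bar y)+\gamma/2\}}.
\]
By \eqref{q} the denominator is at least $(n+1)\gamma/2$, so $g$ is continuous. Suppose that $v_\nu\in T(\varphi_\nu(t))$ for all $\nu$. The functions $q_j$ are affine, so \eqref{q} and \eqref{most} give
\[
q_{j(t)}(\bar v)\le-\gamma+n(c+\gamma)/N\le-\gamma/2.
\]
Hence $g_{j(t)}(v)=0$, and therefore
\begin{equation}\label{gap}
\|t-g(v)\|_\infty\ge1/(n+1).
\end{equation}

Take agents $0,1,\dots,N$ with $X_0=\Delta_n$ and $X_\nu=Y$ for $\nu\ge1$. Let
\[
B_0'(t,y)=\{g(y)\},\qquad B_\nu'(t,y)=T(\varphi_\nu(t)),
\]
with $A_i'=B_i'$ and empty preferences. Suppose that $(t,y)$ is jointly feasible. Then there are nets $(t^\alpha,y^\alpha)\to(t,y)$ and $v^\alpha\to y$ with $v^\alpha_\nu\in T(\varphi_\nu(t^\alpha))$ and $g(y^\alpha)\to t$. By continuity $t=g(y)$, so $t^\alpha-g(v^\alpha)\to0$. This contradicts \eqref{gap}.
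\end{proof}

\begin{remark}
Consider any class of correspondences with nonempty convex values in compact convex sets. Assume that it contains the continuous functions and is preserved by continuous changes of variable. Suppose that all finite economies with compact action sets and constraints in this class have jointly feasible points, as they do if they have classical equilibria. By Theorem \ref{necessity}, every member of the class with a metrizable convex domain is c.s.c. In this sense condition 2) of Corollary \ref{natural} cannot be weakened.

The converse concerns constraints and joint feasibility. We do not assert that chain semicontinuity of the preferences is necessary. Majorization and security conditions, which involve the position of the current action, are hypotheses of a different kind.
\end{remark}

\begin{thebibliography}{99}

\bibitem{CP} G. Carmona, K. Podczeck, Existence of Nash equilibrium in ordinal games with discontinuous preferences, Econom. Theory 61 (2016) 457--478.

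\bibitem{De} G. Debreu, A social equilibrium existence theorem, Proc. Natl. Acad. Sci. USA 38 (1952) 886--893.

\bibitem{DK} F. Deutsch, P. Kenderov, Continuous selections and approximate selection for set-valued mappings and applications to metric projections, SIAM J. Math. Anal. 14 (1983) 185--194.

\bibitem{Fa} K. Fan, Extensions of two fixed point theorems of F. E. Browder, Math. Z. 112 (1969) 234--240.

\bibitem{Go} P. Gourdel, Existence of intransitive equilibria in nonconvex economies, Set-Valued Anal. 3 (1995) 307--337.

\bibitem{HY1} W. He, N. C. Yannelis, Existence of Walrasian equilibria with discontinuous, non-ordered, interdependent and price-dependent preferences, Econom. Theory 61 (2016) 497--513.

\bibitem{HY2} W. He, N. C. Yannelis, Equilibria with discontinuous preferences: new fixed point theorems, J. Math. Anal. Appl. 450 (2017) 1421--1433.

\bibitem{HP} C. Herv\'es-Beloso, M. Patriche, A fixed point theorem and equilibria of abstract economies with w-upper semicontinuous set-valued maps, arXiv:1304.1033.

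\bibitem{Hi} C. J. Himmelberg, Fixed points of compact multifunctions, J. Math. Anal. Appl. 38 (1972) 205--207.

\bibitem{KMU} M. A. Khan, R. P. McLean, M. Uyanik, On equilibria in constrained generalized games with the weak continuous inclusion property, J. Math. Anal. Appl. (2024).

\bibitem{KU} M. A. Khan, M. Uyanik, The Yannelis--Prabhakar theorem on upper semi-continuous selections in paracompact spaces: extensions and applications, arXiv:2006.16681.

\bibitem{KL} W. K. Kim, K. H. Lee, Fuzzy fixed point and existence of equilibria of fuzzy games, J. Fuzzy Math. 6 (1998) 193--202.

\bibitem{Mi} E. Michael, Continuous selections I, Ann. of Math. 63 (1956) 361--382.

\bibitem{Os} P. A. Ostrand, Dimension of metric spaces and Hilbert's problem 13, Bull. Amer. Math. Soc. 71 (1965) 619--622.

\bibitem{Pa} M. Patriche, New results on equilibria of fuzzy abstract economies, arXiv preprint, March 2013.

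\bibitem{Re} P. J. Reny, Nash equilibrium in discontinuous games, Econom. Theory 61 (2016) 553--569.

\bibitem{Sa} P. Saveliev, Fixed points and selections of set-valued maps on spaces with convexity, arXiv:math/9906128.

\bibitem{Sc} V. Scalzo, On the existence of maximal elements, fixed points and equilibria of generalized games in a fuzzy environment, Fuzzy Sets and Systems 272 (2015) 126--133.

\bibitem{SS} W. Shafer, H. Sonnenschein, Equilibrium in abstract economies without ordered preferences, J. Math. Econom. 2 (1975) 345--348.

\bibitem{Wu} X. Wu, A new fixed point theorem and its applications, Proc. Amer. Math. Soc. 125 (1997) 1779--1783.

\bibitem{YP} N. C. Yannelis, N. D. Prabhakar, Existence of maximal elements and equilibria in linear topological spaces, J. Math. Econom. 12 (1983) 233--245.

\bibitem{Yu} G. X.-Z. Yuan, The study of minimax inequalities and applications to economies and variational inequalities, Mem. Amer. Math. Soc. 132 (1998), no. 625.

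\bibitem{Za} L. A. Zadeh, Fuzzy sets, Information and Control 8 (1965) 338--353.

\end{thebibliography}

\end{document}
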